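# A Variance Floor Suffices for Planning Separation in JEPA World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent world models rank action sequences by the Euclidean distance between a predicted representation and a goal representation. Kang, Oh, Kim and Lee proved that, under isotropic Gaussian regularization, such a planner can have positive limiting regret although its encoder is invertible and its conditional-mean predictions are exact. Their proof rests on showing that the expected regularizer has a unique minimizing covariance. We give a simpler proof in which the minimizers of the regularizer are never determined. The regularizer puts a floor under the latent metric, process noise caps its trace, and only one matrix satisfies both bounds. The proof recovers the full theorem, with the explicit limiting regret and the compensation by a learned target. It also applies to one-sided variance penalties, for which the uniqueness statement is false.

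## 1 Introduction

A JEPA world model consists of an encoder and a predictor that advances encoded states under actions. LeWorldModel (Maes et al., 2026) trains the two together and prevents collapse with SIGReg (Balestriero and LeCun, 2025), which compares random projections of the features with a standard Gaussian. Its planner minimizes

$$
J_z(U)=\|\hat z_H(U)-z_g\|^2, \tag{1}
$$

where $\hat z_H(U)$ is the prediction after $H$ actions and $z_g$ encodes the goal. With a linear encoder $A$, terminal errors are therefore measured in the metric $A^\top A$.

Kang et al. (2026) analyze this pipeline for linear Gaussian systems with state covariance $\Sigma$. They show that $A^\top A$ approaches a multiple of $\Sigma^{-1}$ as the process noise vanishes. Their main theorem concludes that planning regret stays positive while prediction error tends to zero. To identify the limit, they prove by a convexity calculation that the expected SIGReg statistic is minimized at exactly one covariance. How much does one need to know about the regularizer to obtain the theorem?

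A lower bound is enough. Let $q>0$ be the *smallest* variance that minimizes the penalty on one projection. Every small-noise limit $A$ of optimal encoders satisfies

$$
A^\top A\succeq q\Sigma^{-1}
\qquad\text{and}\qquad
\operatorname{tr}(A^\top A)\le\operatorname{tr}(q\Sigma^{-1}). \tag{2}
$$

The first inequality holds because no projection can have variance below $q$. The second holds because process noise acts on the encoder as weight decay. Together they give $A^\top A=q\Sigma^{-1}$.

This paper makes three contributions:

- We prove the separation theorem of Kang et al. (2026, Theorem 1) from (2), in the explicit and uniform form of their Appendix E.5. The proof invokes none of their lemmas and uses no convexity or uniqueness property of the regularizer.
- We obtain the learned-target half of that explicit theorem by the same argument.
- We extend both statements to other sliced regularizers, including ones that do not favor isotropy.

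## 2 Related Work

**Planning separation.** The statements, the control family and the interpretation through two projections onto a ball are due to Kang et al. (2026). Theirs is the only earlier proof we know. We also keep two of their devices: splitting the prediction loss into bias and noise, and comparing an optimum with a whitening encoder. They use the resulting trace bound for compactness in the isotropic case, and to select the target in the learned case. Here that bound also yields isotropy. Klindt et al. (2026) prove a complementary positive result: recovering the state up to an orthogonal map preserves optimal plans for rotation-invariant costs.

**Representation regularization.** SIGReg is built on the normality statistic of Epps and Pulley (1983). VICReg (Bardes et al., 2022) places a variance floor on each coordinate, and SVReg (Ren et al., 2026) places one on random directions. Ren et al. also observe that the prediction loss shrinks unpredictable modes while the floor keeps their scale away from zero. Our proof treats SIGReg as such a floor.

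**Selection by vanishing penalties.** It is classical that a vanishing quadratic penalty selects minimizers of least norm. This is the Tikhonov, or viscosity, selection principle (Attouch, 1996). The link between training noise and such a penalty is also well known (Bishop, 1995). We prove the elementary case that we need.

## 3 Analysis: Variance Floors and Planning Cost

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|A\|_F^2=\operatorname{tr}(A^\top A)$, and $\|v\|_M^2=v^\top Mv$. We first show that a floor and a norm cap determine the metric, then that training supplies both, and finally compute the regret. Appendix A contains the complete proofs.

### 3.1 The metric induced by a variance floor

On centered Gaussian features with covariance $C\succeq0$, the expected finite-batch SIGReg statistic has the form

$$
\mathcal R(C)=\mathbb E_\omega\,h(\omega^\top C\omega), \tag{3}
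$$

with $\omega$ uniform on the unit sphere of $\mathbb R^D$. We use one property of the profile $h$.

> **(F)** The function $h:[0,\infty)\to\mathbb R$ is continuous and attains its minimum, and its least minimizer $q$ is positive.

The finite-statistic conditions of Kang et al. imply (F), as we check in Appendix A.1. All results below assume only (F).

**Lemma 1 (Metric induced by a floor and a cap).** *Let $\Sigma\succ0$.*

*(a) Every $C\succeq0$ satisfies $\mathcal R(C)\ge h(q)=\mathcal R(qI)$, and equality implies $C\succeq qI$.*

*(b) If $A\in\mathbb R^{D\times D}$ satisfies $A\Sigma A^\top\succeq qI$ and $\|A\|_F^2\le q\operatorname{tr}\Sigma^{-1}$, then $A^\top A=q\Sigma^{-1}$.*

The regularizer may have many minimizers. The lemma says that the minimizing encoders of least norm are whitening maps.

### 3.2 The metric selected by joint training

Fix $\Sigma\succ0$ and $\alpha\in(0,1)$. For $0<\eta<\alpha^2\lambda_{\min}(\Sigma)$, Kang et al. consider the fully actuated system

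$$
x'=F_\eta x+a+\xi,\qquad F_\eta=(\alpha^2I-\eta\Sigma^{-1})^{1/2}. \tag{4}
$$

During training, $x\sim\mathcal N(0,\Sigma)$, $a\sim\mathcal N(0,(1-\alpha^2)\Sigma)$ and $\xi\sim\mathcal N(0,\eta I)$ are independent. The covariance $\Sigma$ is stationary because $F_\eta\Sigma F_\eta^\top=\alpha^2\Sigma-\eta I$. For a fixed $\lambda_B>0$, the objective is

$$
\mathcal L_B(A,p)=\underbrace{\tfrac12\,\mathbb E\|p(Ax,a)-Ax'\|^2}_{\mathcal L_{\rm pred}(A,p)}+\lambda_B\,\mathcal R(A\Sigma A^\top). \tag{5}
$$

It is minimized over all $A\in\mathbb R^{D\times D}$, singular or not, and all linear predictors $p$.

**Proposition 1 (Metric selected by joint training).** *Every global minimizer of (5) satisfies*

$$
p(Ax,a)=A(F_\eta x+a)\ \text{ for all }x,a,\qquad
\mathcal L_{\rm pred}=\tfrac\eta2\|A\|_F^2,\qquad
\|A\|_F^2\le q\operatorname{tr}\Sigma^{-1}. \tag{6}
$$

*For all small $\eta$, global minimizers exist and their encoders are invertible. As $\eta\downarrow0$, $A^\top A\to q\Sigma^{-1}$ uniformly over them.*

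The noise contributes $\frac\eta2\|A\|_F^2$ to the loss. An encoder of larger norm than $\sqrt q\,\Sigma^{-1/2}$ pays more for noise and cannot do better on the regularizer, which gives the cap. As $\eta\downarrow0$, the regularizer must approach its minimum, which gives the floor.

### 3.3 Finite-horizon planning separation

Fix $H\ge1$ and $\bar u>0$. A plan $U=(a_0,\dots,a_{H-1})$ is feasible if $\|a_t\|\le\bar u$ for all $t$. The state follows (4) from $x_0=0$ with independent noise. The model follows $\hat z_{t+1}=p(\hat z_t,a_t)$ from $\hat z_0=0$. For a goal $y$, set $z_g=Ay$ and

$$
\operatorname{Regret}_{\eta,H}(U)=\mathbb E\|x_H(U)-y\|^2-\min_{V\text{ feasible}}\mathbb E\|x_H(V)-y\|^2,
\qquad r_H=\bar u\sum_{j=0}^{H-1}\alpha^j.
$$

**Theorem 1 (Finite-horizon planning separation; Kang et al., 2026).** *Let $D\ge2$ and let $\Sigma\succ0$ be nonscalar. Let $y$ be any goal with $\|y\|>r_H$ that is not an eigenvector of $\Sigma$.*

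*For all small $\eta$, the objective (5) attains its minimum. Every global optimum has an invertible encoder and exact conditional-mean rollouts, $\hat z_H(U)=\mathbb E[Ax_H(U)]$. Its prediction loss and its rollout error $\mathbb E\|\hat z_H(U)-Ax_H(U)\|^2$ are $O(\eta)$, uniformly in $U$.*

*Yet every feasible minimizer $U_\eta$ of (1) satisfies*

$$
\operatorname{Regret}_{\eta,H}(U_\eta)\longrightarrow
\Delta_H=\|v_B-y\|^2-(\|y\|-r_H)^2>0. \tag{7}
$$

*Here $v_B=(I+\nu\Sigma)^{-1}y$, and $\nu>0$ is the unique value for which $\|v_B\|=r_H$. All bounds and limits are uniform over training optima and planning minimizers.*

Such goals exist for every nonscalar $\Sigma$. The latent planner steers the terminal mean to $v_B$, which leaves the residual $y-v_B=\nu\Sigma v_B$. This residual is not parallel to $v_B$, so $\Delta_H>0$ is a strict triangle inequality.

### 3.4 Comparison with the original proof

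| Step | Kang et al. (2026) | This paper |
|---|---|---|
| Profile $h$ | Strict convexity on $[0,1]$ and the sign of $h'$ beyond give a unique minimizer | Take the least minimizer |
| Limiting metric | Reduce to Gram matrices, localize at the unique minimizing covariance, lift back to encoders | The two inequalities (2) |
| Exact prediction | Deduced from invertibility, for small $\eta$ | Density of invertible matrices, for every $\eta$ |
| Regret | Identify the limiting reachable set, prove a general convergence lemma, apply a Lagrange condition | Compare with constant plans and expand one square |

The first two rows are the main change. The uniqueness statement on which the original argument rests is neither proved nor used here, and Section 4.2 gives a case in which it fails.

The original proof also computes the Hessian of $\mathcal R$ from fourth moments on the sphere. This shows that all optima at a fixed small $\eta$ share one Gram matrix. That fact is not part of the separation theorem, and we do not reprove it.

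## 4 Extensions

### 4.1 Learnable Gaussian target

Kang et al. propose to learn the target covariance. For $\kappa>1$, let $\mathcal T$ be the set of diagonal $\Lambda\succ0$ with trace $D$ and condition number at most $\kappa$. For a fixed $\lambda_T>0$, their objective is

$$
\mathcal L_T(A,p,\Lambda)=\mathcal L_{\rm pred}(A,p)+\lambda_T\,\mathcal R(\Lambda^{-1/2}A\Sigma A^\top\Lambda^{-1/2}),\qquad\Lambda\in\mathcal T. \tag{8}
$$

For invertible $A$, write the polar decomposition $A\Sigma^{1/2}=OK^{1/2}$ and set $L=O^\top\Lambda O$.

**Theorem 2 (Target compensation; Kang et al., 2026).** *In the setting of Theorem 1, suppose that $\operatorname{tr}\Sigma=D$ and that $\Sigma$ has exactly two distinct eigenvalues, $\sigma$ and $\kappa\sigma$. For all small $\eta$, the objective (8) attains its minimum. Every optimum has an invertible encoder, exact conditional-mean rollouts, and prediction loss and rollout error $O(\eta)$. Uniformly over training optima and planning minimizers,*

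$$
L\to\Sigma,\qquad A^\top A\to qI,\qquad\operatorname{Regret}_{\eta,H}(U_\eta)\to0.
$$

*In particular, for all small $\eta$ the regret is strictly lower than under (5).*

The floor is now $A\Sigma A^\top\succeq q\Lambda$, and the cap is $\|A\|_F^2\le qD$. Appendix B shows that they again leave only one metric.

### 4.2 One-sided regularizers

Evaluated with population standard deviations, SVReg (Ren et al., 2026) has the form (3) with

$$
h(s)=\max\{0,1-\sqrt s\}^2.
$$

This profile satisfies (F) with $q=1$, so Theorems 1 and 2 hold for it with the same $\Delta_H$. The penalty vanishes at every $C\succeq I$, so it has no unique minimizing covariance. Process noise nevertheless selects the isotropic one.

The condition $q>0$ cannot be dropped. If $h$ is minimized at $0$, then $(A,p)=(0,0)$ minimizes both terms of (5), while every nonzero encoder has positive prediction loss. All optima then collapse.

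## 5 Conclusion

We derived the finite-horizon planning separation from a variance floor, a trace cap and the triangle inequality. The same floor and cap give the compensation by a learned target. In this linear Gaussian model, the inverse-covariance metric arises for every sliced regularizer satisfying (F), whether or not that regularizer asks for isotropy.

# Appendix

## A Proof of the Planning Separation

Limits are taken along an arbitrary sequence $\eta\downarrow0$, with an arbitrary choice of minimizers at each $\eta$. Since these choices can be nearly worst-case, the limits obtained are uniform over minimizers.

### A.1 Expected finite-batch SIGReg

Let $z_1,\dots,z_N$ be independent samples from $\mathcal N(0,C)$, and fix finitely many knots $t_k\ge0$ and weights $w_k\ge0$. SIGReg averages

$$
\sum_kw_kN\Big|\frac1N\sum_{b=1}^Ne^{it_k\omega^\top z_b}-e^{-t_k^2/2}\Big|^2
$$

over uniform directions $\omega$ drawn independently of the batch. Given $\omega$, put $s=\omega^\top C\omega$. Each $e^{it_k\omega^\top z_b}$ has modulus one and mean $e^{-t_k^2s/2}$. Adding variance and squared bias gives (3) with

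$$
h(s)=\sum_kw_k\Big[\big(1-e^{-t_k^2s}\big)+N\big(e^{-t_k^2/2}-e^{-t_k^2s/2}\big)^2\Big].
$$

This is the function $r_N$ of Kang et al., whose hypotheses include $h'(0)<0$.

Both terms in the bracket are continuous, and both are nondecreasing for $s\ge1$. Hence $h$ attains its minimum, and its closed set of minimizers has a least element $q$. Since $h'(0)<0$, we have $q>0$. Thus (F) holds.

### A.2 Proof of Lemma 1

(a) The integrand in (3) is at least $h(q)$. If $C\not\succeq qI$, then $\omega^\top C\omega<q$ on a nonempty open set of directions. On that set the integrand exceeds $h(q)$, because $q$ is the least minimizer.

(b) The first hypothesis says that all singular values of the square matrix $A\Sigma^{1/2}$ are at least $\sqrt q$. Hence $\Sigma^{1/2}A^\top A\Sigma^{1/2}\succeq qI$, that is, $A^\top A-q\Sigma^{-1}\succeq0$. By the second hypothesis this positive semidefinite matrix has trace at most zero, so it is zero. ∎

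### A.3 Proof of Proposition 1

Put

$$
\rho(A)=\lambda_B\big[\mathcal R(A\Sigma A^\top)-h(q)\big],\qquad
\Phi_\eta(A)=\tfrac\eta2\|A\|_F^2+\rho(A).
$$

The function $\rho$ is continuous and nonnegative, and it vanishes at $A_0=\sqrt q\,\Sigma^{-1/2}$.

*Exact prediction.* Since $\xi$ is centered and independent of $(x,a)$,

$$
\mathcal L_B(A,p)-\lambda_Bh(q)=\tfrac12\,\mathbb E\|p(Ax,a)-A(F_\eta x+a)\|^2+\Phi_\eta(A). \tag{9}
$$

For invertible $A$, the predictor $p_A(z,a)=AF_\eta A^{-1}z+Aa$ makes the expectation zero. Invertible matrices are dense and $\Phi_\eta$ is continuous, so the infimum of (9) is $\inf\Phi_\eta$.

At any global optimum, therefore, $A$ minimizes $\Phi_\eta$ and the expectation vanishes. As $p$ is linear and $(x,a)$ has full support, the first two claims of (6) follow.

*The cap.* The function $\Phi_\eta$ is continuous and coercive, so it has minimizers. Each of them satisfies $\Phi_\eta(A)\le\Phi_\eta(A_0)$, and hence

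$$
\|A\|_F^2\le\|A_0\|_F^2,\qquad\rho(A)\le\tfrac\eta2\|A_0\|_F^2. \tag{10}
$$

Since $\|A_0\|_F^2=q\operatorname{tr}\Sigma^{-1}$, this completes (6).

*The limit.* By (10), the minimizers of $\Phi_\eta$ are bounded, and each limit point $\bar A$ has $\rho(\bar A)=0$ and $\|\bar A\|_F^2\le q\operatorname{tr}\Sigma^{-1}$. Lemma 1 gives $\bar A^\top\bar A=q\Sigma^{-1}$. Thus $A^\top A\to q\Sigma^{-1}$.

In particular, for small $\eta$ every minimizer $A$ of $\Phi_\eta$ is invertible. By (9), the pair $(A,p_A)$ is then a global optimum. ∎

### A.4 Proof of Theorem 1

Proposition 1 gives existence, invertibility and the bound on the prediction loss.

*Rollouts.* Write $x_H(U)=\mu_\eta(U)+e$, where

$$
\mu_\eta(U)=\sum_{t=0}^{H-1}F_\eta^{H-1-t}a_t,\qquad
e=\sum_{t=0}^{H-1}F_\eta^{H-1-t}\xi_t.
$$

Iterating (6) gives $\hat z_H(U)=A\mu_\eta(U)=\mathbb E[Ax_H(U)]$. Since $\|F_\eta\|\le\alpha$, the rollout error is

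$$
\mathbb E\|Ae\|^2=\eta\sum_{j=0}^{H-1}\|AF_\eta^j\|_F^2\le\eta Hq\operatorname{tr}\Sigma^{-1}.
$$

The vector $e$ is centered and does not depend on $U$, so

$$
\operatorname{Regret}_{\eta,H}(U)=\|\mu_\eta(U)-y\|^2-\min_{V\text{ feasible}}\|\mu_\eta(V)-y\|^2. \tag{11}
$$

*The best plan.* Every feasible plan has $\|\mu_\eta(U)\|\le r_H$, so the minimum in (11) is at least $(\|y\|-r_H)^2$. For $\|w\|\le r_H$, let $U^w$ be the constant plan $a_t=\bar u w/r_H$. It is feasible, and $\mu_\eta(U^w)\to w$ because $F_\eta\to\alpha I$. Taking $w=r_Hy/\|y\|$ shows that the minimum in (11) tends to $(\|y\|-r_H)^2$.

*The latent plan.* As $\nu$ runs over $[0,\infty)$, the continuous function $\|(I+\nu\Sigma)^{-1}y\|$ falls strictly from $\|y\|$ toward $0$. Thus $\nu$ and $v_B$ are well defined, and

$$
y-v_B=\nu\Sigma v_B. \tag{12}
$$

Let $v$ be a limit point of the bounded sequence $\mu_\eta(U_\eta)$, so that $\|v\|\le r_H$. Pass to the limit in $J_z(U_\eta)\le J_z(U^{v_B})$ using $A^\top A\to q\Sigma^{-1}$, and expand the square using (12):

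$$
0\ \ge\ \|v-y\|_{\Sigma^{-1}}^2-\|v_B-y\|_{\Sigma^{-1}}^2
\ =\ \|v-v_B\|_{\Sigma^{-1}}^2+2\nu\,(r_H^2-v^\top v_B).
$$

The last term is nonnegative by Cauchy–Schwarz, so $v=v_B$. Hence $\mu_\eta(U_\eta)\to v_B$, and the regret tends to $\Delta_H$ by (11).

*Positivity.* If $\Sigma v_B$ were parallel to $v_B$, then (12) would make $y$ an eigenvector of $\Sigma$. So $v_B$ and $y-v_B$ are not parallel, and the triangle inequality is strict:

$$
\|y-v_B\|>\|y\|-r_H>0.
$$

Therefore $\Delta_H>0$. ∎

## B Proof of Target Compensation

*Floor and cap.* The set $\mathcal T$ is compact, since its diagonal entries lie in $[1/\kappa,\kappa]$ and its constraints are closed there. Put

$$
\rho(A,\Lambda)=\lambda_T\big[\mathcal R(\Lambda^{-1/2}A\Sigma A^\top\Lambda^{-1/2})-h(q)\big].
$$

Choose an orthogonal $O_0$ such that $\Lambda_0=O_0\Sigma O_0^\top$ is diagonal, and let $A_0=\sqrt q\,O_0$. Then $\Lambda_0\in\mathcal T$ and $\rho(A_0,\Lambda_0)=0$.

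The first two steps of Appendix A.3 used only that $\rho$ is continuous, nonnegative and zero at the comparison point. They therefore apply to $\Phi_\eta(A,\Lambda)=\frac\eta2\|A\|_F^2+\rho(A,\Lambda)$. Every optimum of (8) predicts exactly and minimizes $\Phi_\eta$. Minimizers of $\Phi_\eta$ exist and satisfy (10), now with $\|A_0\|_F^2=qD$.

By Lemma 1(a), each limit point $(A,\Lambda)$ of these minimizers satisfies

$$
A\Sigma A^\top\succeq q\Lambda,\qquad\operatorname{tr}(A^\top A)\le qD.
$$

In particular $A$ is invertible, so $O$ and $L$ are continuous at this point. Since $A\Sigma A^\top=OKO^\top$, the floor reads $K\succeq qL$, or equivalently

$$
A^\top A\succeq q\,\Sigma^{-1/2}L\,\Sigma^{-1/2}. \tag{13}
$$

Taking traces and using the cap gives $\operatorname{tr}(L\Sigma^{-1})\le D$.

*The limit.* Let $m=\lambda_{\min}(L)$, so that $mI\preceq L\preceq\kappa mI$. Work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_i\in\{\sigma,\kappa\sigma\}$. From $\operatorname{tr}L=\operatorname{tr}\Sigma=D$ we get $\sigma<1<\kappa\sigma$ and

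$$
0\ \ge\ \operatorname{tr}(L\Sigma^{-1})-D
=\sum_i\Big(L_{ii}-\frac{m\sigma_i}{\sigma}\Big)\Big(\frac1{\sigma_i}-1\Big).
$$

Both factors are nonnegative when $\sigma_i=\sigma$, and both are nonpositive when $\sigma_i=\kappa\sigma$. The second factor is never zero. Hence $L_{ii}=m\sigma_i/\sigma\in\{m,\kappa m\}$ for all $i$.

For each $i$, one of the positive semidefinite matrices $L-mI$ and $\kappa mI-L$ thus has a zero $i$th diagonal entry, and therefore a zero $i$th column. It follows that $L=(m/\sigma)\Sigma$, and the traces give $L=\Sigma$. Now (13) says $A^\top A\succeq qI$, and the cap forces $A^\top A=qI$.

This holds at every limit point, so $L\to\Sigma$ and $A^\top A\to qI$. For small $\eta$, every minimizer $(A,\Lambda)$ of $\Phi_\eta$ then has $A$ invertible, and $(A,p_A,\Lambda)$ is an optimum of (8).

*Planning.* The rollout calculation of Appendix A.4 applies with $\|A\|_F^2\le qD$. It gives exact rollouts with error at most $\eta HqD$, and the prediction loss is at most $\eta qD/2$.

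Finally, compare $U_\eta$ with $U^w$ for $w=r_Hy/\|y\|$. Since $A^\top A\to qI$, every limit point $v$ of $\mu_\eta(U_\eta)$ satisfies $\|v-y\|\le\|y\|-r_H$. By (11), the regret tends to zero. This proves Theorem 2. ∎
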